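# Service Chain Routing With Unknown Holding Times in Undirected Networks: A Square-Root Law in the Catalog Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A service chain must be routed through an ordered list of network functions, each of which may run at several nodes and may change the traffic volume. We study congestion minimization when requests leave at unknown times and cannot be rerouted. The network is undirected, the placement of functions is fixed, and requests choose their service from a known catalog. The governing parameter is the total number $S$ of *stages* in the catalog. A chain with $k$ functions whose traffic varies by a factor $\Gamma$ has at most $\min\{k,\,4+2\log_2\Gamma\}$ stages. For networks with $n$ nodes, we give a randomized polynomial-time algorithm whose expected congestion at any given time is $O(\sqrt S\log^4 n)$ times the optimum. This holds when the input is independent of the algorithm's random choices and no single request can exceed the optimal congestion. The algorithm is oblivious: it never inspects the network load. Under the same assumptions, every online algorithm has ratio $\Omega(\sqrt S)$, even on a star. For polynomially bounded capacity ratios, chain lengths and traffic variation, we also meet a prescribed hop limit up to a polylogarithmic factor.**

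***Index Terms*—Network function virtualization, service chain routing, oblivious routing, online algorithm, unknown holding times, hop constraints.**

## I. Introduction

Network function virtualization (NFV) lets an operator run firewalls, encoders and similar functions as software at many locations. A service is a chain of such functions. To serve a request, the operator selects a location for each function and a walk that visits these locations in order.

Gao and Rouskas [1] gave an online algorithm for this problem whose congestion is within $O(\log m)$ of the optimum, where $m$ is the number of links. Their requests are permanent, and their method for shortening walks has no proven bound on the number of hops. They close by asking about requests with finite holding times and about services that are not paths.

Departures change the problem considerably. With unknown holding times and no rerouting, the choice of a server alone forces a ratio of $\Omega(\sqrt n)$ on $n$ nodes [3]. For ordinary connections in undirected networks, the remedy is *oblivious* routing, which ignores the load and is therefore unaffected by departures [4]. Service chains, however, have a direction and consume node capacity, and oblivious routing has $\Omega(\sqrt n)$ lower bounds for both directed and node-capacitated networks [5], [6].

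In this work, we show that the polynomial loss is governed by the catalog of services, and that the size of the network contributes only logarithmic factors. We cut each service into *stages* at the points where its traffic reaches a new low. A chain with constant traffic has one stage, whatever its length and processing demands. Let $S$ be the total number of stages in the catalog. Our online guarantees use the small-request assumption of [1] and bound the expected congestion at each time, for inputs fixed in advance.

- We give an oblivious, polynomial-time, $O(\sqrt S\log^4 n)$-competitive algorithm for arbitrary capacities (Theorem 7(a)). Thus every fixed catalog has a polylogarithmic ratio on every undirected network.
- Against the best routing with $h$ hops per request, we obtain ratio $O(\sqrt S\Lambda^4)$ with walks of $O((b+1)\Lambda^3h)$ hops (Theorem 7(b)). Here $b$ is the largest number of stages in a service, $\Lambda=\log(nhC)$, and $C$ is the ratio of the largest to the smallest link capacity.
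- No online algorithm has a worst-case ratio below $\sqrt S/8$, even if it is randomized and sees the whole network state (Theorem 8).
- For service graphs with at most $\mu$ edges each and $S$ function vertices in total, an oblivious scheme with ratio $O(\mu\sqrt S\log^4 n)$ exists (Theorem 10).

The algorithm works on a hierarchy of clusters. Each cluster shares its resources among the stages in a proportionally fair way, with loads added in the Euclidean norm. Stages that receive a small share are passed to the parent cluster. The Euclidean norm ensures that the factor $\sqrt S$ is paid once and does not compound across levels.

Section II reviews earlier work, and Section III defines the problem. Section IV presents the algorithm and proves the upper and lower bounds. Section V treats more general services, and Section VI concludes.

## II. Related Work

For permanent virtual circuits, Aspnes *et al.* [2] obtained a logarithmic competitive ratio. Departures can be handled with logarithmic loss if holding times are announced on arrival [7] or if circuits may be rerouted [8]. Bansal *et al.* [9] treat graph-shaped workloads, with a ratio that depends on the range of their durations. For service chains, admission control is studied in [10], and Even *et al.* [11] allow unknown durations by placing requests on standby. Both maximize accepted demand or benefit, whereas we must serve every request at once. A fixed set of applications with unknown holding times is also the model of [12].

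Räcke [4], [13] proved that undirected networks have polylogarithmic oblivious routings. Hop limits were added by Ghaffari *et al.* [14], with improvements in [15]. These results concern connections with two given endpoints and involve no choice of servers. Optimal oblivious routings can be found by linear programming [5], [16], a method that we reuse.

The results closest to ours are the square-root bounds of Hajiaghayi *et al.* [6] for oblivious routing and of Bertsimas and Goyal [17] for affine policies. They depend on the number of commodities, which is $Nn^2$ for $N$ services with arbitrary endpoints. We remove the polynomial dependence on $n$. We know of no earlier subpolynomial ratio for our problem, even for a general catalog of constant size.

Several ingredients come from elsewhere. Lemma 4 is a form of the Kiefer–Wolfowitz optimality argument [18]. The hierarchy in the Appendix mixes length and hop count as in [19], and keeps padded nodes as in the Ramsey-type embeddings of [20]. The lower bound lets surviving requests accumulate on one server, an idea from [3].

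## III. Network Model and Problem Formulation

### A. Network Model

The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes and $m$ links. A *resource* $r$ is a node or a link, and it has capacity $c(r)>0$. As in [1], the two directions of a link share its capacity, and node capacity is consumed only by processing. Each function has a fixed nonempty set of *hosts* in $V$.

### B. Service Chain Requests

A *service* consists of functions $F_1,\dots,F_k$, where $k\ge0$, positive processing demands $p(1),\dots,p(k)$, and positive traffic demands $d(0),\dots,d(k)$. The *catalog* is a list of $N$ services, known in advance.

A request has a *kind*, which is a triple (service, $src$, $dst$), and a size $x>0$. A *valid walk* goes from $src$ to $dst$ through hosts of $F_1,\dots,F_k$ in this order. These hosts divide the walk into segments $0,\dots,k$, which may be empty. Each traversal of a link in segment $j$ adds $x\,d(j)$ to the load of that link. The host of $F_j$ receives load $x\,p(j)$. The *congestion* is the largest ratio of load to capacity over all resources.

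### C. Problem Formulation

A request receives one valid walk on arrival and keeps it until it leaves. Its departure time is not announced. Let $U(\tau)$ be the congestion at time $\tau$, and let $L^*$ be the least peak congestion achievable in hindsight. An algorithm is *$\alpha$-competitive* if $\mathbb E\,U(\tau)\le\alpha L^*$ for every fixed input and every $\tau$.

We define $L_h^*$ in the same way for walks of at most $h$ hops. Whenever a hop limit is present, we consider only kinds that have such a walk.

Let $\delta$ be the largest value of $x\sum_jd(j)/c(e)$ or $x\sum_jp(j)/c(v)$ over all requests, links $e$ and nodes $v$. The *small-request assumption* of [1] is that $\delta\le L^*$.

A *scheme* gives a distribution over valid walks for each kind. A *demand* $D$ gives a total size for each kind. Let $\mathrm{OPT}_h(D)$ be its least congestion when each kind may be split among valid walks of at most $h$ hops. A scheme has *ratio $\alpha$ against* $\mathrm{OPT}_h$ if, for every $D$, the expected load on every resource $r$ is at most $\alpha\,\mathrm{OPT}_h(D)\,c(r)$.

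Shortening each segment to a simple path increases neither loads nor hop counts. Hence the unrestricted optimum $\mathrm{OPT}$ equals $\mathrm{OPT}_{h_0}$, where $h_0=n(k_{\max}+1)$ and $k_{\max}$ is the largest number of functions in a service.

**Lemma 1:** Suppose that every request independently samples a walk from a scheme with ratio $\alpha$ against $\mathrm{OPT}_h$, and shortens its segments to simple paths. If $D_\tau$ is the demand active at time $\tau$, then
$$\mathbb E\,U(\tau)\le2\alpha\,\mathrm{OPT}_h(D_\tau)+\delta\ln(m+n).$$

*Proof:* The utilization $U_r$ of resource $r$ is a sum of independent terms in $[0,\delta]$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathbb E\,e^{U_r/\delta}\le\exp(2\alpha\,\mathrm{OPT}_h(D_\tau)/\delta)$. By Jensen's inequality, $\mathbb E\max_rU_r\le\delta\ln\sum_r\mathbb E\,e^{U_r/\delta}$. □

Since $\mathrm{OPT}_h(D_\tau)\le L_h^*$, it suffices to construct a good scheme.

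## IV. Online Routing Algorithm

Fix an integer hop limit $h\ge1$. We round every $d(j)$ up to a power of two, which costs at most a factor of two in the ratio of a scheme.

### A. Definitions

*Stages:* Let $j^*$ be the last index at which $d$ is smallest. Set $j_0=0$. While $j_i<j^*$, let $j_{i+1}$ be the first index $j\in(j_i,j^*]$ with $d(j)<d(j_i)$, or $j^*$ if there is none. *Forward stage* $i$ consists of segments $j_i,\dots,j_{i+1}-1$ and functions $F_{j_i+1},\dots,F_{j_{i+1}}$. Its *entry traffic* is $w_i=d(j_i)$. By construction:

- Every segment of stage $i$ has traffic at least $w_i$.
- The following segment has traffic $d(j_{i+1})\le w_i$.
- If stage $i+1$ exists, then $w_{i+1}\le w_i/2$.

*Backward stages* are defined by the same rule, reading the chain from segment $k$ down to segment $j^*$.

Each function lies in exactly one stage, and each stage contains a function. If the original traffic demands differ by at most a factor $\Gamma$, there are at most $2+\log_2\Gamma$ rounded values. The service therefore has at most $\min\{k,4+2\log_2\Gamma\}$ stages. We let $S$ be the number of stages in the catalog, or $1$ if there are none.

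*Tasks and Jobs:* A *task* specifies, for every node $s$, a finite set of *executions from $s$*. An execution is a nonzero, nonnegative load vector with the following property.

> (E) Every loaded node, and every end of a loaded link, is joined to $s$ by a path of at most $h$ links, each of which has load at least $1$.

An execution *stays in* $X\subseteq V$ if it loads only nodes of $X$ and links with both ends in $X$. A *job* consists of a task, a source node and a volume, which multiplies its loads.

Each stage defines a task. Its executions from $s$ are given by the walks of at most $h$ hops that start at $s$, perform the functions of the stage in order, and end at the last host. The order is reversed for a backward stage. We divide the loads by the entry traffic, so that (E) holds.

A request of size $x$ creates one job of volume $xw$ for each stage, where $w$ is the entry traffic. The source is $src$ for forward stages and $dst$ for backward stages. The request also creates a *connection* of volume $x\,d(j^*)$ between $src$ and $dst$.

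**Lemma 2:** Consider a request whose service has $b$ stages.

(a) A valid walk $W$ of at most $h$ hops yields an execution of every job from its source, with total load at most twice that of $W$. It also yields a path of at most $h$ links for the connection, with load at most that of $W$.

(b) Suppose that every job has a walk of at most $\beta$ hops from its source to some *proxy* node, carrying the volume of the job, and an execution from that proxy. Suppose also that the connection has a walk of at most $\beta$ hops. Then there is a valid walk of at most $(2b+1)(\beta+h)$ hops whose load is at most twice the total load of these pieces.

All load comparisons hold separately on each resource.

*Proof:* (a) For forward stage $i$, follow $W$ from $src$ to the host of $F_{j_{i+1}}$. Skip the functions of earlier stages, and regard their segments as part of segment $j_i$. This is an execution.

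A traversal in segment $j$ of stage $i$ now carries $x\,d(j)$ for job $i$, and $xw_{i'}$ for each later forward job $i'$. Since $\sum_{i'>i}w_{i'}\le w_i\le d(j)$, its load at most doubles. Backward jobs are symmetric and use only segments after $j^*$. Every function is processed once. For the connection, take a simple path from $src$ to $dst$ inside $W$, and recall that $d(j^*)$ is the smallest traffic demand.

(b) For forward stage $i$, walk from $src$ to the proxy, perform the execution, and retrace the whole walk to $src$. The return trip belongs to segment $j_{i+1}$, whose traffic is at most $w_i$. It therefore costs no more than the outward trip.

After performing the forward stages in order, we are at $src$ in segment $j^*$. Follow the connection to $dst$. Finish with the reverse of the walk that the same construction gives for the backward stages. □

*Frames:* A *frame* has four components.

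1. A rooted forest of *clusters*, each labeled by a subset of $V$. The roots partition $V$, the children of a cluster partition it, and the leaves are the singletons. The *height* is the largest number of clusters on a root-to-leaf path.
2. A set $Z\subseteq V$ of *home* nodes.
3. Numbers $u_X\ge0$ for the clusters, equal to zero at the roots, with the following *cut property*. If weighted paths of at most $h$ links put total weight at most $c(e)$ on every link $e$, then those joining $X\cap Z$ to $V\setminus X$ have total weight at most $u_X$.
4. A randomly chosen walk $\rho(s,t)$ from $s$ to $t$ for all $s,t\in Z$ under the same root.

A collection of pairs of home nodes with volumes *fits* the frame if, for every cluster $X$, the pairs with exactly one end in $X$ have total volume at most $u_X$. Let $A(e)$ be the supremum of the expected load on link $e$ when a fitting collection is routed by $\rho$.

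A *$(g,\eta,\beta)$-family*, with $\eta\ge1$, is a distribution over frames of height at most $g$ whose walks $\rho$ have at most $\beta$ hops. We require that each node be a home node with probability at least $3/4$, and that $\mathbb E\,A(e)\le\eta\,c(e)$ for every link $e$.

**Lemma 3:** Let $C$ be the ratio of the largest to the smallest link capacity, and let $\Lambda=\log(nhC)$. There exist

(a) an $(O(\log n),O(\log^3n),n)$-family consisting of one frame with $Z=V$, and

(b) an $(O(\Lambda),O(\Lambda^3),O(\Lambda^3h))$-family.

*Proof:* See the Appendix. □

*Fair Allocation:* Fix a frame and any set of at most $S$ tasks. The *local resources* of a cluster $X$ are of two types:

- the nodes and links inside $X$, with $\mathrm{cap}(r)=c(r)$;
- the proper descendants $Y$ of $X$, with $\mathrm{cap}(Y)=2u_Y$.

A *plan* for task $q$ in $X$ consists of a proxy $s'\in X\cap Z$ and an execution of $q$ from $s'$ that stays in $X$. It loads nodes and links as the execution does. It also puts load $1$ on every proper descendant of $X$ that contains $s'$.

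An *allocation* $\psi$ assigns nonnegative weights to plans. Write $|\psi_q|$ for the total weight of the plans for $q$, and $\psi_q(r)$ for their weighted load on $r$. The allocation is *feasible* if
$$\sum_q\psi_q(r)^2\le\mathrm{cap}(r)^2\quad\text{for every local resource }r.\tag{1}$$

The feasible allocations form a compact convex set. Let $Q_X$ be the set of tasks that have positive weight in some feasible allocation. Choose a feasible $\phi^X$ maximizing $\prod_{q\in Q_X}|\phi_q^X|$, and put $\sigma_{X,q}=|\phi^X_q|$. By convexity, $\sigma_{X,q}>0$ exactly when $q\in Q_X$.

**Lemma 4:** Every feasible allocation $\psi$ in $X$ satisfies
$$\sum_{q\in Q_X}\frac{|\psi_q|^2}{\sigma_{X,q}^2}\le S.$$

*Proof:* We omit the index $X$. For $0<t<1$ and $q\in Q_X$, define
$$\omega_q=\sqrt{(1-t)\sigma_q^2+t|\psi_q|^2},\qquad \chi_q=\frac{(1-t)\sigma_q\,\phi_q+t|\psi_q|\,\psi_q}{\omega_q}.$$
Then $|\chi_q|=\omega_q$. By the Cauchy–Schwarz inequality,
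$$\chi_q(r)^2\le(1-t)\phi_q(r)^2+t\,\psi_q(r)^2,$$
so $\chi$ is feasible. The optimality of $\phi$ gives
$$\sum_{q\in Q_X}\ln\big(1-t+t|\psi_q|^2/\sigma_q^2\big)\le0.$$
Dividing by $t$ and letting $t\to0$ yields $\sum_{q\in Q_X}(|\psi_q|^2/\sigma_q^2-1)\le0$. □

### B. Online Algorithm

We say that cluster $X$ *exports* task $q$ if
$$\sigma_{X,q}<u_X/\sqrt S.\tag{2}$$
A job climbs from its source to the first cluster that does not export its task, and it uses the fair allocation of that cluster. Nothing needs to be done when a request leaves.

```
Algorithm 1  Oblivious Service Chain Routing
Input:  a request; a family of frames
Output: a valid walk
1: Draw a frame, conditioned on src and dst being home nodes.
2: for each job of the request, with task q and source s, do
3:     X ← the leaf {s}
4:     while X exports q do X ← the parent of X
5:     Draw a plan for q in X, in proportion to its weight in φ^X.
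6:     Draw the walk ρ(s, s') to the proxy s' of this plan.
7: Draw the walk ρ(src, dst) for the connection.
8: Assemble the pieces by Lemma 2(b).
```

We check that the algorithm is well defined. The event in line 1 has probability at least $1/2$. Roots export nothing, so line 4 terminates. The cut property at the roots places $src$ and $dst$ under the same root.

Line 5 needs $\sigma_{X,q}>0$. If $u_X>0$, this holds because (2) fails. If $u_X=0$, take any execution of the job from $s$, which exists by Lemma 2(a). By (E) and the cut property, it stays in $X$. Every proper descendant $Y$ containing $s$ exported $q$, so $u_Y>0$. A small weight on this plan is therefore feasible, and $q\in Q_X$.

### C. Performance Analysis

*1) Time Complexity:* Algorithm 1 serves to show that a good scheme exists. A scheme that is at least as good can be computed without constructing frames or allocations, by the method of [5], [16].

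**Lemma 5:** Let $h'\ge h$. Among schemes whose walks have at most $h'$ hops, one with the smallest ratio against $\mathrm{OPT}_h$ can be computed and sampled in polynomial time.

*Proof:* We may assume that $h,h'\le h_0$. For each kind $\kappa$, form an acyclic graph with states (node, current segment, hops used). Its arcs traverse a link or apply the next function. Valid walks correspond to paths from the initial state to a final state. A distribution over valid walks of at most $h'$ hops is thus represented by a unit flow, which can be sampled one arc at a time. The expected load $a_\kappa(r)$ per unit of size is linear in this flow.

Fix a resource $r$. By linear programming duality, $\sum_\kappa D_\kappa a_\kappa(r)\le\alpha c(r)$ holds for all $D$ with $\mathrm{OPT}_h(D)\le1$ if and only if there are resource prices $\pi_r\ge0$ with two properties:

- $\sum_{r'}c(r')\pi_r(r')\le\alpha c(r)$.
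- For every $\kappa$, each valid walk of at most $h$ hops has price at least $a_\kappa(r)$ per unit of size.

The second condition is a lower bound on a shortest path in the state graph, so state potentials express it with polynomially many linear constraints. Minimizing $\alpha$ over flows, prices and potentials is a linear program of polynomial size. □

*2) Competitive Ratio:* The next lemma is the main step. It holds for any set of at most $S$ tasks, whether or not they come from chains.

**Lemma 6:** Fix a frame of height at most $g$. Suppose that a collection of jobs with sources in $Z$ can be executed fractionally from their sources with load at most $c(r)$ on every resource. Apply lines 3–6 to each job. Then:

(a) The chosen executions put expected load at most $2g\sqrt S\,c(r)$ on every resource $r$.

(b) The expected volumes of the source–proxy pairs, divided by $6g\sqrt S$, fit the frame.

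*Proof:* Split the jobs so that each has a single execution in the given solution, which we call its *witness*. This does not change expected loads. A job *reaches* every cluster that it visits in lines 3–4.

Among the jobs of task $q$ that reach $X$, let $\mathrm{in}_{X,q}$ be the volume of those whose witness stays in $X$. Let $\mathrm{out}_{X,q}$ be the volume of the others. By (E) and the cut property,
$$\sum_q\mathrm{out}_{X,q}\le u_X.\tag{3}$$
Define an allocation $\psi^X$ from the jobs counted in $\mathrm{in}_{X,q}$. Each job contributes its volume to the plan formed by its own source and its witness. Thus $|\psi_q^X|=\mathrm{in}_{X,q}$.

We prove by induction from the leaves that $\psi^X$ is feasible and that
$$\sum_{q\text{ exported by }X}\mathrm{in}_{X,q}^2\le u_X^2.\tag{4}$$

On a node or link $r$, we have $\sum_q\psi_q^X(r)\le c(r)$, which implies (1). Now let $Y$ be a proper descendant of $X$. A job that reaches $X$ from a source in $Y$ was exported by $Y$. Hence $\psi^X_q(Y)=0$ if $Y$ does not export $q$, and otherwise $\psi_q^X(Y)\le\mathrm{in}_{Y,q}+\mathrm{out}_{Y,q}$. By (3), (4) for $Y$ and the triangle inequality, the vector $(\psi_q^X(Y))_q$ has Euclidean norm at most $2u_Y$. So $\psi^X$ is feasible.

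It follows that $\mathrm{in}_{X,q}=0$ for $q\notin Q_X$, and Lemma 4 gives
$$\sum_{q\in Q_X}\mathrm{in}_{X,q}^2/\sigma_{X,q}^2\le S.\tag{5}$$
Exported tasks have $\sigma_{X,q}^2<u_X^2/S$, so (5) implies (4). This completes the induction.

The jobs that stop at $X$ put on a local resource $r$ the expected load
$$\sum_q\frac{\mathrm{in}_{X,q}}{\sigma_{X,q}}\,\phi_q^X(r)+\sum_q\frac{\mathrm{out}_{X,q}}{\sigma_{X,q}}\,\phi_q^X(r),\tag{6}$$
where $q$ ranges over the tasks in $Q_X$ that $X$ does not export. By the Cauchy–Schwarz inequality, (1) and (5), the first sum is at most $\sqrt S\,\mathrm{cap}(r)$.

The second sum vanishes if $u_X=0$. Otherwise we use $\sigma_{X,q}\ge u_X/\sqrt S$, $\phi_q^X(r)\le\mathrm{cap}(r)$ and (3) to obtain the same bound. Hence (6) is at most $2\sqrt S\,\mathrm{cap}(r)$. Each node or link lies inside at most $g$ clusters, which proves (a).

For (b), a source–proxy pair has exactly one end in $Y$ only if its job stops at a proper ancestor of $Y$. If the source is in $Y$, then $Y$ exported the job. By (3) and (4), such jobs have volume at most $(1+\sqrt S)u_Y$. If the proxy is in $Y$, then the plan loads the local resource $Y$. By the bound on (6), the expected volume of these jobs is at most $4\sqrt S\,u_Y$ for each ancestor. The total is at most $6g\sqrt S\,u_Y$. □

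**Theorem 7:** For every undirected network and every catalog with $S$ stages, the following schemes can be computed in polynomial time.

(a) A scheme with ratio $O(\sqrt S\log^4n)$ against $\mathrm{OPT}$.

(b) For any $h$, a scheme with ratio $O(\sqrt S\Lambda^4)$ against $\mathrm{OPT}_h$ whose walks have $O((b+1)\Lambda^3h)$ hops. Here $b$ is the largest number of stages in a service and $\Lambda=\log(nhC)$.

Under the small-request assumption, these schemes give online algorithms for unknown holding times, without rerouting. Their competitive ratios against $L^*$ and $L_h^*$, respectively, obey the same bounds.

*Proof:* Run Algorithm 1 with a $(g,\eta,\beta)$-family, and let $\mathrm{OPT}_h(D)\le1$ for the rounded traffic demands. Fix a frame, and suppose that all requests with both endpoints in its home set use it.

By Lemma 2(a), their jobs can be executed with load at most $2c(r)$. By the same lemma and the cut property, their connections fit the frame. Apply Lemma 6 to the jobs with halved volumes, and then Lemma 2(b). The expected load on $r$ is at most
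$$2\left(4g\sqrt S\,c(r)+(12g\sqrt S+1)A(r)\right),$$
where $A(r)=0$ for a node.

The conditioning in line 1 at most doubles the probability with which a request uses any frame. Averaging over frames therefore gives ratio $O(g\eta\sqrt S)$. The walks have at most $(2b+1)(\beta+h)$ hops.

For (a), use Lemma 3(a) with $h=h_0$. For (b), use Lemma 3(b). Lemma 5 gives the running time, and Lemma 1 gives the online guarantees. □

We next show that the factor $\sqrt S$ is necessary, whether the stages come from many services or from a single one.

**Theorem 8:** Let $N,b\ge1$ and $S=Nb$. There is a star with $S+b+2$ nodes and a catalog of $N$ services, each with $b$ functions and $b$ stages, on which every randomized online algorithm has competitive ratio at least $\sqrt S/8$. This holds under the small-request assumption, and even against offline walks of at most five hops.

*Proof:* Let $\theta=\lceil\sqrt S\rceil$, and let $B$ be a power of two with $2S^2\le B<4S^2$. Service $a$ has functions $F_{a,1},\dots,F_{a,b}$ and demands
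$$p(j)=B^{-j},\qquad d(j)=B^{-2(j+1)}.$$
Its traffic is strictly decreasing, so it has $b$ stages.

The star has center $o$. Its leaves are sources $z_1,\dots,z_b$, a shared server $v_0$ of capacity $1$, and private servers $v_{a,j}$ of capacity $1/\theta$. Function $F_{a,j}$ is hosted at $v_0$, at $v_{a,j}$, and at every $z_i$ with $i>j$. Link $oz_i$ has capacity $SB^{-i}$. All other capacities are large enough to carry the offline solution below with utilization at most $1$.

The input has one phase for each pair $(a,j)$. In this phase, $M$ requests of service $a$ arrive, each of size $B^j/M$, with source $z_j$ and destination $o$. Here $M$ is a large multiple of $\theta$. A uniformly random set of $M/\theta$ of these requests stays forever, and the others leave before the next phase.

*Offline solution.* In phase $(a,j)$, process the functions before $F_{a,j}$ at $z_j$ and those after it at $v_0$. Process $F_{a,j}$ at $v_{a,j}$ if the request will stay, and at $v_0$ otherwise. These walks have at most five hops.

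Each private server has load at most $1/\theta$, and link $oz_j$ has load at most $NB^{-j}$. On $v_0$, the function $F_{a,j}$ of the current phase contributes at most $1$. The later functions contribute at most $\sum_{i>j}B^{j-i}\le2/B$ per phase. Thus $L^*\le1+2S/B\le2$. Also $L^*\ge1/S$, because every request of a phase must cross $oz_j$ before processing $F_{a,j}$. Hence $\delta\le L^*$ for large $M$.

*Online algorithm.* Suppose that $\mathbb E\,U(\tau)\le\sqrt S/4$ at all times, where the expectation also covers the random input. Consider phase $(a,j)$ just before its departures, and classify its requests by where they process $F_{a,j}$.

A fraction $f$ at $v_{a,j}$ causes congestion at least $f\theta$. So the expected fraction there is at most $1/4$.

A request that uses $z_i$ must cross $oz_i$ in a segment with traffic at least $d(j-1)=B^{-2j}$. A fraction $f$ at $z_i$ therefore causes congestion at least $fB^{i-j}/S$. Summed over $i>j$, the expected fraction is at most $(\sqrt S/4)(2S/B)\le1/4$.

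In expectation, at least half of the phase thus uses $v_0$. The survivors are chosen independently of these decisions, so they leave expected load at least $1/(2\theta)$ on $v_0$. After all phases, its expected load is at least $S/(2\theta)>\sqrt S/4$, a contradiction.

Hence some fixed input and time have $\mathbb E\,U(\tau)>\sqrt S/4\ge(\sqrt S/8)L^*$. □

The traffic in these services varies by the factor $\Gamma=B^{2b}$. The dependence on both $k$ and $\log\Gamma$ in our stage bound is therefore necessary, up to a factor $O(\log 2S)$ in the number of stages.

## V. More General Services

### A. Chains Without a Catalog

If the demands within each request are comparable, no catalog is needed.

**Corollary 9:** Suppose that the network offers $K$ functions, and that a request may be any chain of at most $k$ of them whose traffic and processing demands all lie within a factor $\Gamma$ of one another. Then a scheme with ratio $O(k\Gamma\sqrt K\log^4n)$ against $\mathrm{OPT}$ can be computed in polynomial time.

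*Proof:* Apply Theorem 7(a) to the catalog consisting of the empty chain and the $K$ one-function chains, with all demands equal to $1$. It has $K$ stages.

Let $x$ be the largest demand of a request. Replace the request by a round trip from $src$ for each of its functions, followed by an empty chain from $src$ to $dst$, all of size $x$. Any valid walk for the original request serves each replacement with at most $2\Gamma$ times its load. Conversely, the walks of the replacements concatenate to a valid walk without additional load. □

### B. Services That Are Not Paths

A *service graph* is a connected graph with a positive traffic demand on each edge. At least one vertex is a *terminal*, and a request specifies the locations of the terminals. Every other vertex is a function with a positive processing demand. A valid embedding places each function on a host and routes each edge on a path. Schemes and Lemma 1 carry over, with $\delta$ defined by summing over the edges and functions of the service.

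**Theorem 10:** Suppose that every service graph in the catalog has at most $\mu$ edges, and that the catalog has $S\ge1$ function vertices in total. Then there exists a scheme with ratio $O(\mu\sqrt S\log^4n)$ against $\mathrm{OPT}$.

*Proof:* Round the traffic demands up to powers of two. Merge the terminals of a service into a root, and take a spanning tree $T$ of maximum total traffic. For a function vertex $v$, let $t(v)$ be the terminal at which its tree path to the root ends. Let $\gamma(v)$ be the least traffic on that path. For a terminal $v$, set $t(v)=v$ and $\gamma(v)=\infty$. A *class* consists of all function vertices with the same pair $(t,\gamma)$. A vertex is a *top* of its class if its parent is outside the class.

Each class defines a task, with $h=n$. An execution from $s$ places the vertices of the class and routes the edges of $T$ inside the class on simple paths. It also puts load $\gamma$ on each link of a connected subgraph that contains $s$ and the locations of all tops. After division by $\gamma$, property (E) holds. There are at most $S$ tasks. A request of size $x$ creates, for each class, a job of volume $x\gamma$ at the location of $t$.

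Any valid embedding supplies executions for these jobs. Keep its placements and paths, and take as the connected subgraph the image of the tree paths from $t$ to the tops. A tree edge with traffic $w$ is used in this way only by classes of one terminal with $\gamma\le w$, and these values sum to at most $2w$. The total load is therefore at most three times that of the embedding.

Serve the jobs by lines 3–6, in the frame of Lemma 3(a). Adding each proxy walk to the corresponding connected subgraph joins the class to its terminal. It remains to route every service edge $vv'$. Let $w$ be its traffic, and let $y$ be the lowest common ancestor of $v$ and $v'$ in $T$. By the maximality of $T$, every edge on the tree path between $v$ and $v'$ has traffic at least $w$.

If $\gamma(y)<w$, this path lies within one class, and we route along its image.

Otherwise $\gamma(v),\gamma(v')\ge w$. We route from $v$ to $t(v)$ within the job of $v$, then by $\rho$ to $t(v')$, and then to $v'$ within the job of $v'$. The first or last part is empty for a terminal. Every valid embedding joins $t(v)$ to $t(v')$ by links of load at least $xw$. Hence, when $\mathrm{OPT}\le1$, all these terminal connections, divided by $\mu$, fit the frame.

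After shortening to a simple path, each service edge uses at most the total load of the request's jobs, including proxy walks, plus that of its own connection. Lemma 6 now bounds the expected load on every resource $r$ by $O(\mu g\eta\sqrt S)\,c(r)$, with $g\eta=O(\log^4n)$. □

For $N$ service graphs of bounded size, Theorem 8 with $b=1$ shows that the resulting dependence $\sqrt N$ is optimal.

## VI. Concluding Remarks

For small requests in undirected networks, we have determined the worst-case competitive ratio of service chain routing with unknown holding times to within a factor $O(\log^4n)$. It is the square root of the number of stages in the catalog, and an algorithm that keeps no record of the load attains it. The same construction bounds path lengths and extends to service graphs. It remains open to close the logarithmic gap, to remove the factor $b$ from the hop bound, and to find the correct dependence on $\mu$.

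## Appendix

### A. Proof of Lemma 3(a)

We use the following theorem of Räcke [4]; see also [21, Sec. 2.1]. Every connected capacitated undirected graph has a cluster tree with root $V$ and height $O(\log n)$, together with random paths $\rho(s,t)$, that satisfy the following. If, for every cluster $X$, the volume of the pairs separated by $X$ is at most the capacity of the cut $(X,V\setminus X)$, then routing by $\rho$ puts expected load $O(\log^3n)\,c(e)$ on every link $e$.

Take $Z=V$, and let $u_X$ be this cut capacity. The cut property is immediate, and the paths may be assumed simple. □

### B. Proof of Lemma 3(b)

We use the padded decomposition theorem [22], [23]. There is a constant $c_0$ such that, for every $n$-point metric and every $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ that splits any given ball of radius $R$ with probability at most $c_0R\log n/\Delta$.

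Set
$$I=\lceil\log_2(h(m+1)C)\rceil=O(\Lambda),\qquad\Delta=8c_0I\log n=O(\Lambda^2).$$
We consider frames of the following form.

- The clusters lie on levels $0,\dots,I$, with the singletons on level $0$.
- Each $u_X$ is the least number that has the cut property.
- Each cluster has a *hub* among its nodes. Each non-root cluster $X$ has a simple path $P_X$ of at most $\Delta h$ links from its hub to the hub of its parent.
- The walk $\rho(s,t)$ follows these paths from $s$ up to the lowest common cluster and then down to $t$.

There are finitely many such frames. Their walks have at most $2I\Delta h$ hops, and
$$A(e)\le\hat A(e):=\sum_{X:\,e\in P_X}u_X.$$

The distributions under which every node is a home node with probability at least $3/4$ form a polytope. By the minimax theorem, it suffices to find, for each probability vector $\lambda$ on $E$, such a distribution with
$$\mathbb E\sum_e\lambda_e\hat A(e)/c(e)\le8\Delta I.\tag{7}$$

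Put $\ell(e)=(\lambda_e+1/m)/c(e)$, so that $\sum_ec(e)\ell(e)=2$. Let $R_i=2^i\min_e\ell(e)$. The choice of $I$ gives $R_I\ge h\max_e\ell(e)$. For $1\le i\le I$, let $\mathrm{dist}_i$ be the shortest-path metric for the link lengths
$$\ell(e)/R_i+1/h.$$
Let $B_i(s)$ be the closed ball of radius $2$ around $s$ in this metric. These balls grow with $i$.

For each such $i$, draw a padded partition $\mathcal P_i$ of diameter at most $\Delta$ in $\mathrm{dist}_i$. The clusters on level $i$ are the parts of the common refinement of $\mathcal P_i,\dots,\mathcal P_I$. Let $Z$ be the set of nodes $s$ for which no $\mathcal P_i$ splits $B_i(s)$. By a union bound, $\Pr[s\notin Z]\le1/4$. If $s\in Z$ and $i\ge1$, the level-$i$ cluster of $s$ contains $B_i(s)$.

A path of at most $h$ links has length at most $2$ in $\mathrm{dist}_I$. It therefore cannot leave a root from a home node, and $u_X=0$ at the roots.

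Now let $X$ be a cluster on level $i<I$. Consider a path of at most $h$ links from $s\in X\cap Z$, stopped at its first node outside $X$. If $i\ge1$, it ends outside $B_i(s)$. The terms $1/h$ contribute at most $1$ to its length, so its $\ell$-length exceeds $R_i$. If $i=0$, its $\ell$-length is at least $R_0$. Every link of the stopped path has an end in $X$. Consequently,
$$u_XR_i\le\mathrm{vol}(X):=\sum_{e:\,e\cap X\ne\emptyset}c(e)\ell(e).$$

Choose the hubs arbitrarily, and let $P_X$ be a shortest path in $\mathrm{dist}_{i+1}$. Both of its ends lie in one part of $\mathcal P_{i+1}$. Hence it has at most $\Delta h$ links, and $\ell(P_X)\le2\Delta R_i$. Each link meets at most two clusters of a level, so the volumes on one level sum to at most $4$. Summing over the non-root clusters,
$$\sum_e\frac{\lambda_e\hat A(e)}{c(e)}\le\sum_Xu_X\,\ell(P_X)\le2\Delta\sum_X\mathrm{vol}(X)\le8\Delta I.$$
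This proves (7) and yields an $(I+1,\,8\Delta I,\,2I\Delta h)$-family. □
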